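# Information bounds and efficient estimation in transformation models with strong covariate effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bound of a semiparametric transformation model is calculated with the regression coefficient held fixed. We determine how large the coefficient can be before this bound ceases to be attainable, and we find the bound that replaces it. The model is $h(T)=\beta^TZ+\varepsilon$, with an unrestricted increasing $h$, a known regular log-concave error density, and bounded covariates of fixed dimension. The coefficient grows along a direction in which the covariate has a bounded density. In uncensored samples of size $n$, the usual bound is attainable uniformly in $h$ if and only if $|\beta|=o(n)$. The ranks remain locally asymptotically normal for $|\beta|=o(n^2)$, and throughout this range the maximum rank likelihood estimator is locally asymptotically minimax among all estimators. Its variance is determined by the ordering of a randomly displaced Poisson process, and has a closed form in the proportional hazard model. For larger coefficients the limit experiment is of Poisson type. The normal approximation and the minimax property extend to progressive censoring in finitely many stages, provided $|\beta|/\log n\to\infty$.

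## 1 Introduction

The proportional hazard model of Cox [4], the proportional odds model and the semiparametric Box–Cox model all relate a failure time $T$ to a covariate $Z$ by
$$h(T)=\beta^TZ+\varepsilon. \tag{1.1}$$
Here $h$ is an unknown continuous increasing map of $(0,\infty)$ onto the line, and the error $\varepsilon$ is independent of $Z$ and has a known density $f$. The three models correspond to extreme value, logistic and normal errors.

Efficiency for fixed $\beta$ has been studied extensively. Bickel [1] obtained the efficient score from a Sturm–Liouville equation. Bickel and Ritov [3] showed that, under regularity conditions, the ranks and covariates form a locally asymptotically normal experiment which retains the efficient information. Hoff and Basu [9] study rank likelihoods for normal errors. Murphy *et al.* [15] and Kosorok *et al.* [11] proved efficiency of nonparametric maximum likelihood for censored data. Dabrowska [5] expressed the information bound for a general class of censored models through a Fredholm equation, and constructed a one-step estimator which attains it.

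These results leave open the range of parameter values for which the bound describes the accuracy available in a sample of size $n$. Doksum [6] treated weak covariate effects. The opposite case of large $|\beta|$, or equivalently small noise, was studied by Bickel and Doksum [2] for power transformations. Durot and Mukherjee [7] obtained rates under vanishing noise in the related problems of shuffled and unlinked regression.

In this paper we find the limit experiments for (1.1) as $b=|\beta|\to\infty$, with no restriction on $h$. To motivate the results, let $q$ be the density of $\beta^TZ/b$. The linear predictors of the sample have about $nq(u)/b$ points per unit length near $bu$. This is roughly the number of subjects with whom a given subject can be usefully compared. The usual bound corresponds to an infinite number of such comparisons. When the number stays finite, the errors cannot be recovered from the ordering, and part of the information is lost.

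For log-concave errors and uncensored data, under Conditions 2.1–2.2 below, there are four cases.

* If $b=o(n)$, the usual bound is attained.
* If $n/b\to\lambda\in(0,\infty)$, the rate is unchanged but the information is strictly smaller. We determine it exactly.
* If $n\ll b\ll n^2$, the experiment is still asymptotically normal, and the information comes from isolated pairs of subjects.
* If $b$ is of order $n^2$ or larger, the limit is a binary regression with a Poisson design.

In the first three cases the lower bounds apply to all estimators. They are attained by the maximizer of the rank likelihood, which requires no knowledge of the case at hand. For example, take the proportional hazard model with a linear predictor uniformly distributed on $[0,b]$. The asymptotic variance of Cox's estimator is then $1+b/n$ times the usual bound, and this factor cannot be improved uniformly in $h$.

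Section 2 gives the limit experiments and Section 3 gives examples. Section 4 treats estimation and progressive censoring. The main expansion is proved in Section 5. We do not treat censoring at times unrelated to the observed failures, and the lower bounds do not apply to classes of smooth transformations.

## 2 Information bound

### 2.1 Rank identities

**Condition 2.1.** The density $f$ is positive, log-concave and continuously differentiable on the line. The function $\psi=-f'/f$ satisfies $E(1+\varepsilon^4)\psi^4(\varepsilon)<\infty$.

Put
$$\chi(y)=1-(y+c_0)\psi(y),\qquad J_\infty=E\psi^2(\varepsilon),\qquad K_\infty=E\chi^2(\varepsilon),$$
where $c_0$ is chosen so that $E\chi(\varepsilon)\psi(\varepsilon)=0$. Both $\psi$ and $\chi$ are continuous and nonconstant, and have mean zero under $f$.

For $x\in R^k$, let $Y_i=x_i+\varepsilon_i$ with independent errors, and let $\mathcal R$ be the $\sigma$-field generated by the ordering of the $Y_i$. The probability of each ordering is a positive, continuously differentiable function of $x$. It is also log-concave, because marginals of log-concave functions are log-concave [17]. The scores and the information matrix of the ordering are
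$$a_i=E[\psi(\varepsilon_i)\mid\mathcal R],\qquad A(x)=[Ea_ia_j]_{i,j\le k}.$$
The ordering is unchanged by a common shift or rescaling of the $Y_i$. Differentiation gives
$$\sum_i a_i=0,\qquad \sum_i x_ia_i=E\Big[\sum_i\chi(\varepsilon_i)\,\Big|\,\mathcal R\Big]. \tag{2.1}$$
In particular, $A(x)\mathbf 1=0$ and $x^TA(x)x\le kK_\infty$. We also have $v^TA(x)v\le J_\infty|v|^2$.

If the indices are split into groups $B$, the orderings within the groups are independent and $\mathcal R$-measurable. Hence
$$v^TA(x)v\ge\sum_Bv_B^TA(x_B)v_B. \tag{2.2}$$

For $k=2$ we have $v^TA(x)v=\iota(x_1-x_2)(v_1-v_2)^2$, where
$$\iota=\frac{(G')^2}{G(1-G)}$$
and $G$ is the distribution function of $\varepsilon_1-\varepsilon_2$. Hölder's inequality gives $\iota\le C\min(G,1-G)^{1/2}$. Log-concave densities have exponentially decreasing tails, so the constants
$$\dot J=\int\iota(x)\,dx,\qquad \dot K=\frac12\int x^2\iota(x)\,dx$$
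are finite and positive.

### 2.2 Assumptions and notation

We observe $n$ independent copies $(T_i,Z_i)$ from (1.1), where $Z\in R^d$ and $d\ge2$. The axes are chosen so that the first one points along the true coefficient. Write $Z=(U,V)$, with $U$ real.

**Condition 2.2.**

(i) The true coefficient is $\beta_n=(b_n,0)$, where $b_n\to\infty$.

(ii) The law of $Z$ does not depend on $n$ and has bounded support. The variable $U$ has a bounded density $q$.

(iii) The matrix $E\Sigma(U)$ is positive definite, where $\Sigma(u)=\operatorname{var}(V\mid U=u)$.

Part (iii) is used only to make the information matrices nonsingular. The components of $V$ may be discrete. Set
$$\lambda_n=n/b_n,\qquad D_n=\operatorname{diag}(b_n,1,\dots,1),\qquad x_i=b_nU_i,\qquad z_i=D_nZ_i=(x_i,V_i).$$
If $Z_{(j)}$ is the covariate of the $j$-th failure, the rank likelihood is
$$L_n(\beta)=\int_{y_1<\dots<y_n}\prod_{j=1}^nf(y_j-\beta^TZ_{(j)})\,dy.$$
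It is log-concave in $\beta$.

Next take a Poisson process of intensity $\lambda\in(0,\infty)$ on the line and add a point at the origin. For $g>0$, cut the line at every gap longer than $g$. Let $x_B$ be the vector of points in the resulting block $B$ that contains the origin. Define
$$J(\lambda)=\lim_{g\to\infty}E\,\frac{\operatorname{tr}A(x_B)}{|B|},\qquad
K(\lambda)=\lim_{g\to\infty}E\,\frac{x_B^TA(x_B)x_B}{|B|}. \tag{2.3}$$
The gaps are iid. Therefore, given the block up to translation, the origin is equally likely to be any of its points. Together with (2.2), this shows that both expectations increase with $g$. They are bounded by $J_\infty$ and $K_\infty$, so the limits exist. Put $J(\infty)=J_\infty$ and $K(\infty)=K_\infty$.

Suppose that $\lambda_n\to\lambda\in[0,\infty]$. For $\lambda>0$, set
$$r_n=\sqrt n,\qquad I_\lambda=\int\operatorname{diag}\big[K(\lambda q(u)),\ J(\lambda q(u))\Sigma(u)\big]\,q(u)\,du. \tag{2.4}$$
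For $\lambda=0$, set
$$r_n=\sqrt{n\lambda_n},\qquad I_0=\int\operatorname{diag}\big[\dot K,\ \dot J\,\Sigma(u)\big]\,q^2(u)\,du. \tag{2.5}$$
The local parameter is $\theta=(s,t)\in R\times R^{d-1}$, and $\beta_n(\theta)=\beta_n+D_n\theta/r_n$. Thus $s$ changes the length of the coefficient and $t$ changes its direction.

### 2.3 Information bound

**Proposition 2.1.** Suppose that Conditions 2.1–2.2 hold, $b_n=o(n^2)$ and $\lambda_n\to\lambda\in[0,\infty]$. Let $\Delta_n=r_n^{-1}\sum_iz_ia_i$ be the normalized rank score. Then, under $\beta_n$ and for every $\theta$,
$$\log\frac{L_n(\beta_n(\theta))}{L_n(\beta_n)}=\theta^T\Delta_n-\frac12\theta^TI_\lambda\theta+o_P(1),
\qquad \Delta_n\Rightarrow\mathcal N(0,I_\lambda). \tag{2.6}$$
In addition, $E\Delta_n\Delta_n^T\to I_\lambda$.

The proof is in Section 5. It applies equally along any subsequence of sample sizes.

Let $I^*(\beta)$ be the usual efficient information in one observation. It is the covariance matrix of the residual of $Z\psi(\varepsilon)$ after projection onto the closed span of the scores of regular submodels for $h$. Under the conditions of [5], it is the uncensored case of the bound calculated there.

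**Proposition 2.2.** Suppose that Conditions 2.1–2.2 hold.

(i) Whatever the rate of growth of $b_n$, we have $D_nI^*(\beta_n)D_n\to I_\infty$.

(ii) There is a constant $c>0$, depending only on $f$, such that for $0<\lambda<\infty$,
$$0<J(\lambda)\le(1-ce^{-\lambda})J_\infty,\qquad 0<K(\lambda)\le(1-ce^{-\lambda})K_\infty.$$

(iii) The functions $J$ and $K$ are continuous on $(0,\infty]$. As $\lambda\to0$, $J(\lambda)/\lambda\to\dot J$ and $K(\lambda)/\lambda\to\dot K$.

*Proof.* (i) The submodels constructed in Section 5.2 give
$$\limsup\theta^TD_nI^*(\beta_n)D_n\theta\le\theta^TI_\infty\theta.$$
For the converse, note that the law of the ranks and covariates does not depend on $h$. Sums of nuisance scores therefore have conditional mean zero given these data. It follows that the rank information in a sample of any size $N$ is at most $NI^*(\beta_n)$. Choose $N=N_n$ with $N_n/b_n\to\infty$ and apply the last assertion of Proposition 2.1.

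(ii) Blocks of size two give positivity. For the upper bounds, partition the line into unit cells, using an independent uniform offset. Reveal the cell of every $Y_i$, $i\in B$, and the values of those $Y_i$ that share a cell. This determines the ordering, and the unrevealed values are conditionally independent. By (2.1), for fixed $x_B$,
$$|B|K_\infty-x_B^TA(x_B)x_B\ \ge\ \sum_{i\in B}E\big[1(Y_i\text{ is alone in its cell})\operatorname{var}(\chi(\varepsilon_i)\mid\text{cell of }Y_i)\big].$$
Divide by $|B|$ and take expectations. The right side becomes the expected term for the point at the origin. The displaced points of the rest of the Poisson process again form a Poisson process of intensity $\lambda$, independent of that point. It is therefore alone with conditional probability at least $e^{-\lambda}$. The mean conditional variance is positive because $\chi$ is continuous and nonconstant. This proves the bound for $K$. For $J$, apply the same argument to $J_\infty-A_{ii}=E\operatorname{var}(\psi(\varepsilon_i)\mid\mathcal R)$.

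(iii) Take $U$ uniform on $[0,1]$ and let $V$ be an independent random sign. Let $\lambda^{(j)}\to\lambda\in[0,\infty]$. By Proposition 2.1, we can choose $n_j$ so large that the normalized rank information per observation, for $b=n_j/\lambda^{(j)}$, is within a factor $1+1/j$ of $\operatorname{diag}[K(\lambda^{(j)}),J(\lambda^{(j)})]$. We can also require $n_j/\lambda^{(j)}\to\infty$ and $n_j\lambda^{(j)}\to\infty$. Now apply Proposition 2.1 along the sequence $n_j$. $\Box$

Thus $I_\infty$ is the usual bound, and $I_\infty-I_\lambda$ is positive definite for $0<\lambda<\infty$. In the remaining range of $b_n$ the limit is not Gaussian.

**Proposition 2.3.** Suppose that Conditions 2.1–2.2 hold and $n^2/b_n\to\sigma\in[0,\infty)$. Write $\beta=sb_n(1,t/n^2)$, with $s>0$ and $t\in R^{d-1}$. On every finite set of values $(s,t)$, the experiments generated by the ranks and covariates converge in the sense of Le Cam to the following experiment.

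One observes a Poisson process of points $(x,v)$, $x>0$, with intensity
$$dx\int P(V-V'\in dv\mid U=U'=u)\,q^2(u)\,du,$$
where $(U',V')$ is an independent copy of $Z$. For each point one also observes the sign of $x+t^Tv+(\sigma/s)(\varepsilon-\varepsilon')$, with errors independent across points.

*Proof.* The ranks are those of $n^2U_i+t^TV_i+n^2\varepsilon_i/(sb_n)$. Call an ordered pair close if $0<n^2(U_i-U_j)\le M$.

Consider pairs with $n^2(U_i-U_j)>M$ and $T_i<T_j$. Their expected number is at most
$$C\int_M^\infty P(C+C|\varepsilon-\varepsilon'|>x)\,dx,$$
which tends to zero as $M\to\infty$. The same bound holds in the limit experiment. Outside an event of this probability, the ordering can be reconstructed from the covariates and the outcomes of the close pairs. It is thus enough to fix $M$ and retain only these outcomes.

The expected number of connected groups of $k\ge3$ subjects linked by close pairs is $O(n^{2-k})$. Hence the close pairs are disjoint with probability tending to one, and their outcomes are then conditionally independent.

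By $L_1$ continuity of translations, the mean measure of their marks $(n^2(U_i-U_j),V_i-V_j)$ converges weakly to the stated intensity. Overlapping pairs are negligible, so the factorial moment measures converge to its powers. The marks therefore converge to the Poisson process, as in [18].

For each pattern of outcomes, the conditional likelihood is a finite product over the marks. Each factor converges to its counterpart in the limit, locally uniformly away from the null set $x+t^Tv=0$. The likelihood vectors consequently converge in law. $\Box$

## 3 Examples

**Example 3.1.** *Proportional hazard model.* Here $f(y)=\exp(y-e^y)$, and $L_n$ is Cox's partial likelihood with relative risk $e^{-\beta^TZ}$ [10]. We show that
$$J(\lambda)=\frac{\lambda}{1+\lambda},\qquad K(\lambda)=\frac{\pi^2}{6}\,\frac{\lambda}{1+\lambda}. \tag{3.1}$$

Take $U$ uniform on $[0,1]$, let $V$ be an independent random sign, and let $b=n/\lambda$. Put $w_i(y)=e^{y-x_i}1(Y_i\ge y)$. The observed information is the sum, over failures, of the $w$-weighted variance of the $z_i$. Failures occur with intensity $\sum_iw_i(y)$, so
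$$E\Delta_n\Delta_n^T=\frac1nE\int\frac{\sum_{i<j}w_iw_j(z_i-z_j)^{\otimes2}}{\sum_lw_l}\,dy.$$
Since $E[w_i(y)\mid x_i]=f(y-x_i)$, this equals
$$\frac{n-1}{2b}\,E\left[1(0\le x_1+\varepsilon_1-\varepsilon_2\le b)\,
\frac{\operatorname{diag}[(\varepsilon_1-\varepsilon_2)^2,\,2]}{e^{\varepsilon_1}+e^{\varepsilon_2}+S_n}\right],$$
where $S_n=\sum_{l\ge3}w_l(x_1+\varepsilon_1)$.

Given $U_1\in(0,1)$ and $\varepsilon_1,\varepsilon_2$, the Laplace transform of $S_n$ tends to
$$\exp\Big[-\lambda\int_0^\infty(1-e^{-\tau w})e^{-w}\frac{dw}{w}\Big]=(1+\tau)^{-\lambda}.$$
The variable $e^{\varepsilon_1}+e^{\varepsilon_2}$ is gamma with shape 2. It is independent of the logistic variable $\varepsilon_1-\varepsilon_2$, whose variance is $\pi^2/3$. The limiting denominator is thus gamma with shape $\lambda+2$, and its reciprocal has mean $1/(1+\lambda)$. Omitting $S_n$ gives an integrable bound, and (3.1) follows from Proposition 2.1.

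For a general design the three Gaussian cases combine into one formula. The information for $D_n^{-1}\beta$ is asymptotic to
$$n\,E\left\{\frac{nq(U)}{b_n+nq(U)}\operatorname{diag}\Big[\frac{\pi^2}{6},\,\Sigma(U)\Big]\right\}.$$
The usual bound is obtained by replacing the ratio by one.

**Example 3.2.** *Generalized odds ratio and normal models.* The density $e^y(1+\eta e^y)^{-1-1/\eta}$, $\eta>0$, is log-concave and has bounded $\psi$, so Condition 2.1 holds. In the proportional odds model, $\eta=1$, we have $J_\infty=1/3$ and $K_\infty=(3+\pi^2)/9$.

Condition 2.1 also holds for normal errors. In this case $J_\infty=1$, $K_\infty=2$ and
$$\dot J=\frac1{\sqrt2}\int\frac{\varphi^2}{\Phi(1-\Phi)}\,dx,\qquad
\dot K=\frac1{\sqrt2}\int\frac{x^2\varphi^2}{\Phi(1-\Phi)}\,dx.$$

## 4 Estimation

We first show that a minimax statistician loses nothing by using only ranks. The use of Ramsey's theorem to replace a procedure by one based on comparisons is taken from decision tree complexity [14].

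**Lemma 4.1.** Assume Condition 2.1. Fix $n$, a finite set of coefficients, a bounded loss and $\delta>0$. For any estimator there are a transformation $h$ and a randomized estimator based on the ranks and covariates with the following property. At each of the given coefficients, the risk of the second estimator is within $\delta$ of the risk of the first under $h$.

*Proof.* Divide a long interval into $M$ short cells of equal length. Let $\xi_i\in[0,1)$ be the relative position of $Y_i=\beta^TZ_i+\varepsilon_i$ in its cell. The cells can be chosen so that the $Y_i$ fall in distinct cells with probability arbitrarily close to one. Since $f'\in L_1$, we may also replace the $\xi_i$ by independent uniform variables, at an arbitrarily small cost in total variation.

For a set $S=\{k_1<\dots<k_n\}$ of positive integers, let $\tilde\beta_S$ be the given estimator evaluated at the artificial times $k_{R_i}+\xi_i$, where $R_i$ are the ranks. This is a randomized rank estimator.

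Colour $S$ by the finite array of numbers
$$E_\beta\big[\text{loss}(\tilde\beta_S,\beta)\,1(\text{the cells of }Y_1,\dots,Y_n\text{ are }j_1,\dots,j_n)\big],$$
each rounded to precision $\delta/(4M^n)$. The array is indexed by the coefficients and by the tuples of distinct cells. There are finitely many colours. By Ramsey's theorem there are integers $m_1<\dots<m_M$ all of whose $n$-subsets have the same colour.

Let $h^{-1}$ send the point with relative position $\xi$ in cell $j$ to $m_j+\xi$. After a change on a set of arbitrarily small length, this map extends to an increasing homeomorphism of the line onto $(0,\infty)$. Under this transformation, and apart from events of arbitrarily small probability, the given estimator equals $\tilde\beta_S$ with $S=\{m_{j_1},\dots,m_{j_n}\}$. Replacing all these sets by one fixed $n$-subset changes the risk by at most $\delta/4$. $\Box$

Let $\hat\beta_n$ be a maximizer of $L_n$, defined arbitrarily if there is none. We call a loss bowl-shaped if its sublevel sets are convex and symmetric.

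**Proposition 4.1.** Suppose that the assumptions of Proposition 2.1 hold.

(i) With probability tending to one, $L_n$ has a maximizer. For every $\theta$ and every sequence of transformations, under $\beta_n(\theta)$,
$$r_nD_n^{-1}(\hat\beta_n-\beta_n(\theta))\Rightarrow\mathcal N(0,I_\lambda^{-1}),\qquad
2\log\frac{L_n(\hat\beta_n)}{L_n(\beta_n(\theta))}\Rightarrow\chi^2_d.$$

(ii) For every bounded continuous bowl-shaped loss $W\ge0$,
$$\sup_F\ \liminf_n\ \inf_{\tilde\beta}\ \max_{\theta\in F}\ \sup_h\ E_{\beta_n(\theta),h}\,W\big(r_nD_n^{-1}(\tilde\beta-\beta_n(\theta))\big)=EW\big(\mathcal N(0,I_\lambda^{-1})\big).$$
Here $F$ ranges over finite subsets of $R^d$, and $\tilde\beta$ over all estimators based on $(T_i,Z_i)$, $i\le n$. The estimator $\hat\beta_n$ attains this value.

*Proof.* The left side of the expansion (2.6) is concave in $\theta$, and $I_\lambda$ is positive definite. By the convexity lemma [8], the expansion is uniform on compact sets, and the maximizer in $\theta$ equals $I_\lambda^{-1}\Delta_n+o_P(1)$. Le Cam's third lemma now gives (i). The law of $\hat\beta_n$ does not depend on $h$, so (i) gives the upper bound in (ii).

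For the lower bound, Lemma 4.1 reduces the problem to the rank experiments. By (2.6) these converge to a Gaussian shift with information $I_\lambda$. The Hájek–Le Cam minimax theorem [13] bounds the left side of (ii) from below by the minimax risk of that shift, which is the right side. $\Box$

In particular, the same likelihood ratio confidence region is asymptotically valid in all three Gaussian cases.

We say that *the usual bound is attainable* if there are estimators $\tilde\beta_n$ such that
$$\sqrt nD_n^{-1}(\tilde\beta_n-\beta_n)-\theta\Rightarrow\mathcal N(0,I_\infty^{-1})$$
under $(\beta_n+D_n\theta/\sqrt n,h_n)$, for every $\theta$ and every sequence $h_n$.

**Corollary 4.1.** Under Conditions 2.1–2.2, the usual bound is attainable if and only if $b_n=o(n)$.

*Proof.* Sufficiency follows from Proposition 4.1(i). If $b_n\ne o(n)$, pass to a subsequence on which $\lambda_n\to\lambda<\infty$.

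If $\lambda>0$, use Proposition 4.1(ii) with $W(x)=1-e^{-|x|^2}$. Since $I_\infty-I_\lambda$ is positive definite, the minimax risk exceeds $EW(\mathcal N(0,I_\infty^{-1}))$.

If $\lambda=0$, apply Lemma 5.3 and (5.5) with $r=\sqrt n$, $g=1$ and $k=2$. The expected number of blocks of size two is $O(n\lambda_n)$. Hence the rank information along the path $\beta_n+\alpha D_n\theta/\sqrt n$, $0\le\alpha\le1$, is uniformly $O(\lambda_n)$. The rank laws at the two ends of the path therefore merge in total variation. By Lemma 4.1, the loss $1(|x|>|\theta|/3)$ has asymptotic minimax risk at least $1/2$ on $\{0,\theta\}$. For large $|\theta|$ this contradicts attainability. $\Box$

We turn to progressive censoring. Fix $0<p_1<\dots<p_m<1$, and give each subject a label $\kappa\in\{1,\dots,m,\infty\}$. A subject with label $j\le m$ who is still at risk is withdrawn immediately after the $\lceil np_j\rceil$-th observed failure. The label may depend on the covariate. Type II censoring is the case $\kappa\equiv1$.

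The rank likelihood $L_n$ is now the probability that the observed failures occur in the observed order, and that each withdrawn subject outlives the failure at which it was withdrawn. This event is a convex cone in the latent values, so $L_n$ is again log-concave.

**Condition 4.1.**

(i) The pairs $(Z_i,\kappa_i)$ are iid with a fixed law and are independent of the errors. Moreover, $b_n/\log n\to\infty$.

(ii) Successively for $j=1,\dots,m$, the equation
$$P(U\le u,\ \kappa\ge j)+\sum_{l<j}P(U\le u\wedge u_l,\ \kappa=l)=p_j$$
has a unique solution $u_j$. Put $u_\infty=\infty$.

(iii) The matrix $\int\Sigma_1q_1$ is positive definite. Here $q_1$ is the subdensity of $U$ on the event $\{U<u_\kappa\}$, and $\Sigma_1(u)=\operatorname{var}(V\mid U=u,\,U<u_\kappa)$.

**Proposition 4.2.** Suppose that Condition 4.1 and the assumptions of Proposition 2.1 hold. Then (2.6), for a suitable $\Delta_n$, and Proposition 4.1 hold for the censored data, with $(q,\Sigma)$ replaced by $(q_1,\Sigma_1)$ in (2.4)–(2.5).

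*Proof.* We may regard the labels as observed, since this does not change likelihood ratios. Under each local parameter, $\max_i|Y_i/b_n-U_i|\to0$ in probability. By induction and the law of large numbers, the $j$-th withdrawal occurs at latent time $b_n(u_j+o_P(1))$.

For $\delta$ near zero, let $\Lambda_n^\delta$ and $\Delta_n^\delta$ be the likelihood ratio and normalized score of the uncensored ordering of the subsample $\{i:U_i<u_{\kappa_i}+\delta\}$. Proposition 2.1 applies conditionally on the size of this subsample. It gives (2.6) with a matrix $I^\delta$ that converges to the asserted one as $\delta\to0$. Second moments converge unconditionally as well, because information increases with the sample size, which is at most $n$.

Scores of nested subsamples are conditional expectations of one another. Hence $\limsup_nE|\Delta_n^{\pm\delta}-\Delta_n^0|^2\to0$ as $\delta\downarrow0$. The likelihood ratios are uniformly integrable and have lognormal limits, so also
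$$\lim_{\delta\downarrow0}\limsup_nE|\Lambda_n^{\pm\delta}-\Lambda_n^0|=0. \tag{4.1}$$

Fix $\delta>0$ and modify the censored experiment by not allowing subjects with $U_i\ge u_{\kappa_i}+\delta$ to fail. Under both $\beta_n$ and $\beta_n(\theta)$, the data are unchanged with probability tending to one. The likelihood ratio therefore changes by $o_P(1)$.

The modified ratio is the conditional expectation of $\Lambda_n^\delta$ given the modified data. With probability tending to one, these data determine $\Lambda_n^{-\delta}$. By Lemma 5.1(i), the modified ratio is within $E|\Lambda_n^\delta-\Lambda_n^{-\delta}|+o(1)$ of $\Lambda_n^{-\delta}$ in $L_1$. Now (4.1) proves (2.6) with $\Delta_n=\Delta_n^0$.

The proof of Proposition 4.1 then applies. In Lemma 4.1, assign artificial times to the observed failures only, and use Ramsey's theorem for subsets of all sizes up to $n$. $\Box$

## 5 Proof of Proposition 2.1

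### 5.1 An auxiliary lemma

We compare the ranks with a finer experiment when $\lambda=\infty$, and with a coarser one when $\lambda<\infty$. The first comparison follows the approach of [3, 12].

**Lemma 5.1.**

(i) Let $\Lambda_n\ge0$ be uniformly integrable, and suppose that $\Lambda_n$ differs by $o_P(1)$ from an $\mathcal R_n$-measurable variable. Then $E|\Lambda_n-E(\Lambda_n\mid\mathcal R_n)|\to0$.

(ii) Let $p_\alpha$, $0\le\alpha\le1$, be positive probability mass functions on a finite set, continuously differentiable in $\alpha$. Write $p_\alpha=m_\alpha k_\alpha$, where $m_\alpha$ is the likelihood of a statistic and $k_\alpha$ is the conditional likelihood given that statistic. Suppose that $m_\alpha$ is log-concave in $\alpha$, and that the Fisher informations of $p_\alpha$ and $m_\alpha$ differ by at most $\epsilon$ for every $\alpha$. Then, for $0<\eta\le1$,
$$E_0\Big[1(m_1\ge\eta m_0)\big(\sqrt{k_1/k_0}-1\big)^2\Big]\le\frac{\epsilon}{4\eta}.$$

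*Proof.* For any $\mathcal R_n$-measurable $X$ we have $E|\Lambda_n-E(\Lambda_n\mid\mathcal R_n)|\le2E|\Lambda_n-X|$. Taking for $X$ a truncation of the approximating variable gives (i).

In (ii), the difference of the informations is $4\sum m_\alpha(\partial_\alpha\sqrt{k_\alpha})^2$. On the set $\{m_1\ge\eta m_0\}$, log-concavity gives $m_0\le m_\alpha/\eta$ for all $\alpha$. It remains to use $(\sqrt{k_1}-\sqrt{k_0})^2\le\int_0^1(\partial_\alpha\sqrt{k_\alpha})^2d\alpha$. $\Box$

### 5.2 The case $\lambda=\infty$

Write $b=b_n$, and let $\mathcal R_n$ be generated by the ranks and covariates.

**Lemma 5.2.** If $b\to\infty$ and $n/b\to\infty$, then
$$\sum_iE\operatorname{var}(\psi(\varepsilon_i)\mid\mathcal R_n)=o(n),\qquad
E\operatorname{var}\Big(\sum_i\chi(\varepsilon_i)\,\Big|\,\mathcal R_n\Big)=o(n). \tag{5.1}$$

*Proof.* First consider $N$ subjects whose locations $x_i$ are iid uniform on $[0,L]$. Let $H$ be the distribution function of $Y_i$, and let $R_i$ be the ranks. We show that both quantities in (5.1), divided by $N$, can be made arbitrarily small by choice of $L$ and $N$.

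As $N\to\infty$, $H^{-1}(R_1/(N+1))-x_1\to\varepsilon_1$ in probability. Approximating $\psi$ in $L_2(f)$ by bounded continuous functions settles the first quantity.

For the second, recall that $\chi$ is orthogonal to $1$ and $\psi$ in $L_2(f)$. It can therefore be approximated by a smooth function $\chi_0$, supported in some $[-M,M]$, such that
$$\int\chi_0f=0,\qquad \int\chi_0'f=\int\chi_0\psi f=0.$$
Let $0\le\rho\le1$ be smooth, supported in $[M,L-M]$ and equal to one on $[2M,L-2M]$. Put $\phi(y,x)=\rho(y)\chi_0(y-x)$. The two constraints give $E[\partial_y\phi(Y_1,x_1)\mid Y_1]=0$. Also,
$$E[\phi(Y_1,x_1)-\chi_0(\varepsilon_1)]^2\le6M\|\chi_0\|_\infty^2/L.$$

The function $\tilde\phi(u,x)=\phi(H^{-1}(u),x)$ has two bounded derivatives in $u$. With $d_i=R_i/N-H(Y_i)$,
$$\sum_i\tilde\phi(R_i/N,x_i)-\sum_i\phi(Y_i,x_i)=\sum_i\partial_u\tilde\phi(H(Y_i),x_i)\,d_i+O\Big(\sum_id_i^2\Big).$$
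Given all the $Y_i$, the terms of the first sum on the right are independent and centered. Since $Ed_i^4=O(N^{-2})$, the right side is bounded in $L_2$. The first sum on the left depends only on ranks and locations. Hence
$$\limsup_NN^{-1}E\operatorname{var}\Big(\sum_i\chi(\varepsilon_i)\,\Big|\,\text{ranks, locations}\Big)\le E[\chi(\varepsilon_1)-\phi(Y_1,x_1)]^2,$$
which can be made arbitrarily small.

Now fix $L$ and $N$ and return to the original sample. Divide the $x$-axis into cells of length $L$. Within each cell, split the subjects into groups of $N$ in the order of their indices. Only $O(b)=o(n)$ subjects are left over.

Given the cell memberships, the locations within a group are iid. The total variation distance of their law from the uniform law, averaged over cells according to their probabilities, tends to zero. This is because the averages of $q$ over intervals of length $L/b$ converge to $q$ in $L_1$.

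Conditioning only on the covariates and the orderings within groups increases both quantities in (5.1). It also turns them into sums over groups, and the contribution of a group is a bounded function of its locations. The assertion thus follows from the uniform case. $\Box$

Let $m(u)=E(V\mid U=u)$, extended by zero where $q=0$, and put $\tilde V=V-m(U)$. Let $m_b$ be a mollification of $m$ with bandwidth $b^{-1/2}$. Then $m_b$ is uniformly bounded, $m_b\to m$ almost everywhere, and $\|m_b'\|_\infty=o(b)$.

Fix $\theta=(s,t)$. For small $\alpha$, consider the submodel with coefficient $\beta_n+\alpha D_n\theta$ and transformation
$$h_\alpha=h+\alpha[s(h+c_0)+t^Tm_b(h/b)].$$
In this submodel, $h(T)-bU$ has conditional density
$$p_\alpha(y\mid Z)=f(y+\alpha\gamma_b(y))(1+\alpha\gamma_b'(y)),\qquad
\gamma_b(y)=s(y+c_0)-t^T[V-m_b(U+y/b)].$$
We have $|\gamma_b(y)|\le C(1+|y|)$ and $\gamma_b'\to s$ uniformly. Also, almost surely, $\gamma_b(y)\to s(y+c_0)-t^T\tilde V$ locally uniformly in $y$.

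Express the score at $\alpha$ in terms of $\varepsilon=y+\alpha\gamma_b(y)$. By dominated convergence, as $\alpha\to0$ and $b\to\infty$ it converges in $L_2$ to $\theta^T\ell$, where
$$\ell=(\chi(\varepsilon),\tilde V\psi(\varepsilon)),\qquad E\ell\ell^T=I_\infty.$$
This also proves the upper bound used in Proposition 2.2(i).

The functions $\alpha^{-1}(\sqrt{p_\alpha}-\sqrt f)$ converge almost everywhere to $\frac12\theta^T\ell\sqrt f$. Their squared norms are at most one quarter of the average Fisher information over $[0,\alpha]$. Hence they converge in $L_2$ as well.

Take $\alpha=n^{-1/2}$, and let $\Lambda_n$ be the likelihood ratio of the complete sample. The standard expansion under quadratic mean differentiability [19, Lemma 3.10.11] gives
$$\log\Lambda_n=\theta^TS_n-\tfrac12\theta^TI_\infty\theta+o_P(1),\qquad S_n=n^{-1/2}\sum_i\ell_i. \tag{5.2}$$

Given all the $U_i$ and $\varepsilon_i$, the vectors $\tilde V_i$ are independent, bounded and centered. Thus
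$$E\Big|\sum_i\tilde V_i(\psi(\varepsilon_i)-a_i)\Big|^2\le C\sum_iE\operatorname{var}(\psi(\varepsilon_i)\mid\mathcal R_n).$$
By Lemma 5.2, $S_n-E(S_n\mid\mathcal R_n)\to0$ in $L_2$. The rank score $\theta^T\Delta_n$ is the conditional expectation of the normalized score of the submodel. Hence $\Delta_n-S_n\to0$ in $L_2$.

Finally, $E(\Lambda_n\mid\mathcal R_n)$ is the rank likelihood ratio. The variables $\Lambda_n$ are uniformly integrable, since they and their weak limit have mean one. Lemma 5.1(i) and (5.2) complete the proof for $\lambda=\infty$.

### 5.3 Separation into blocks

Condition on the covariates and fix $\theta$. In this subsection $r$ may be any sequence tending to infinity. Under the coefficient $\beta_n+\alpha D_n\theta/r$, $0\le\alpha\le1$, the ranks are those of
$$Y_i=x_i+\frac{\varepsilon_i+\alpha t^TV_i/r}{1+\alpha s/r}.$$
Write the score of $Y_i$ with respect to $\alpha$ as $\zeta_i/r$. By Condition 2.1, uniformly in $i$, $\alpha$ and large $n$,
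$$E\zeta_i=0,\qquad E\zeta_i^4\le C,\qquad P(|Y_i-x_i|>y)\le Ce^{-cy}. \tag{5.3}$$

Place a cut at the midpoint of every gap longer than $g$ between consecutive $x_i$. The cuts divide the subjects into blocks $B$ and the line into corresponding intervals $Q_B$. Define
$$\pi_B=\sum_{y\in\partial Q_B}\sum_{j=1}^ne^{-c|y-x_j|},\qquad
e_n(g,k)=\sum_B|B|(\pi_B\wedge1)^{1/2}+\sum_{|B|>k}|B|.$$
The *block experiment* consists of the covariates and the orderings within blocks of size at most $k$.

**Lemma 5.3.** For every $\alpha\in[0,1]$, the conditional Fisher information of the complete ordering exceeds that of the block experiment by at most $Cr^{-2}e_n(g,k)$. The constant does not depend on $g$, $k$ or the covariates.

*Proof.* Both scores are conditional expectations of $r^{-1}\sum_B\zeta_B$, where $\zeta_B=\sum_{i\in B}\zeta_i$. By (5.3), $\|\zeta_B\|_4^2\le C|B|$. We enlarge the $\sigma$-field of the block experiment in three steps until it contains the complete ordering. At each step we bound the increase in the second moment of the conditional expectation of $\sum_B\zeta_B$.

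First reveal the orderings within the remaining blocks. By independence, the increase is at most $C\sum_{|B|>k}|B|$.

Next let $F_B$ be the event that $Y_i\notin Q_B$ for some $i\in B$. Then $P(F_B)\le C\pi_B$. Reveal whether $F_B$ occurs and, if it does, reveal all values in $B$. This enlarges the $\sigma$-field $\mathcal R_B$ of the ordering in $B$ to a $\sigma$-field $\mathcal G_B$. Put
$$X_B=\frac{E[\zeta_B1(F_B^c)\mid\mathcal R_B]}{P(F_B^c\mid\mathcal R_B)}\,1\big(P(F_B\mid\mathcal R_B)\le\tfrac12\big).$$
This variable is $\mathcal R_B$-measurable and satisfies $\|X_B\|_4\le2\|\zeta_B\|_4$. It agrees with $E(\zeta_B\mid\mathcal G_B)$ outside an event of probability at most $3P(F_B)$. Consequently,
$$\|E(\zeta_B\mid\mathcal G_B)-E(\zeta_B\mid\mathcal R_B)\|_2^2\le\|E(\zeta_B\mid\mathcal G_B)-X_B\|_2^2\le C|B|(\pi_B\wedge1)^{1/2}. \tag{5.4}$$
These increases add over the independent blocks.

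Finally, call $B$ invaded if $Y_j\in Q_B$ for some $j\notin B$. This event has probability at most $C\pi_B$. It is independent of the values in $B$, and it is determined by what has already been revealed. Reveal all values in the invaded blocks. Given all the $\mathcal G_B$, the blocks are still independent. The increase is therefore
$$\sum_BP(B\text{ is invaded})\,E\operatorname{var}(\zeta_B\mid\mathcal G_B)\le C\sum_B|B|(\pi_B\wedge1).$$

If the values of a block remain unrevealed, they all lie in $Q_B$, and no other value does. Thus the complete ordering is now determined. $\Box$

### 5.4 The case $\lambda<\infty$

Let $\mathcal I_B=\sum_{i,j\in B}A_{ij}(x_B)z_iz_j^T$ be the information matrix of a block. By Section 2.1, it is invariant under translation, vanishes for singletons, and has norm at most $C|B|$.

**Lemma 5.4.** Under the assumptions of Proposition 2.1 with $\lambda<\infty$,
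$$\lim_{g\to\infty}\lim_{k\to\infty}\limsup_n\ r_n^{-2}Ee_n(g,k)=0.$$
For fixed $g$ and $k\ge2$, the matrix $r_n^{-2}\sum_{|B|\le k}\mathcal I_B$ converges in $L_1$ to a constant matrix $I_{g,k}$, and $\lim_g\lim_kI_{g,k}=I_\lambda$.

*Proof.* Suppose first that $0<\lambda<\infty$. We use local Poisson approximation, in the manner of [16].

By Lebesgue's differentiation theorem, the following holds for almost every $u$ with $q(u)>0$. Given $U_1=u$, the points $(x_j-x_1,V_j)$ converge on bounded sets to a Poisson process of intensity $\lambda q(u)$ with an added point at the origin. Its marks are iid with law $P(V\in\cdot\mid U=u)$. The configurations around subjects 1 and 2 are asymptotically independent, since their windows are eventually disjoint.

Write $B(i)$ for the block of subject $i$. Then
$$\sum_{|B|\le k}\mathcal I_B=\sum_i\frac{\mathcal I_{B(i)}}{|B(i)|}\,1(|B(i)|\le k).$$
The summands on the right are bounded local functions of the configuration, and they are almost surely continuous under the limit law. First and second moments show that their average converges in $L_2$ to the corresponding Poisson expectation.

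Because $A\mathbf 1=0$, averaging $\mathcal I_B$ over the iid marks gives
$$\operatorname{diag}\big[x_B^TA(x_B)x_B,\ \Sigma(u)\operatorname{tr}A(x_B)\big].$$
The assertion about $I_{g,k}$ follows from (2.3) and dominated convergence.

Similarly, $n^{-1}Ee_n(g,k)$ converges to the Poisson expectation of $(\pi_B\wedge1)^{1/2}+1(|B|>k)$, averaged over $u$. The sum defining $\pi_B$ can be truncated for this purpose. Indeed, when both cuts lie within $M/2$ of $x_1$, the points farther than $M$ from $x_1$ contribute at most $Ce^{-cM/2}$ in expectation.

Poisson blocks are finite, so $P(|B|>k)\to0$ as $k\to\infty$. To bound $\pi_B$, start from either cut. The nearest point on each side is at distance at least $g/2$. Given the number of points between this cut and the origin, the further gaps are independent. Each is exponential, or exponential conditioned to be at most $g$. For $g\ge1$, each satisfies $Ee^{-c\cdot\mathrm{gap}}\le\varrho$, where $\varrho<1$ depends on $u$ but not on $g$. Hence
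$$E\pi_B\le4e^{-cg/2}/(1-\varrho),$$
which tends to zero as $g\to\infty$. Dominated convergence in $u$ completes this case.

Suppose now that $\lambda=0$. The expected number of triples of diameter at most $2g$ is at most $Cg^2n\lambda_n^2$. Up to a constant, this also bounds the expected number of subjects in blocks of size three or more.

Consider a cut $y$ between neighbours $x_i<x_{i'}$. If $x_j>y$, then $x_j-x_i>g$ and $x_j-y\ge(x_j-x_i)/2$. The symmetric statement holds for $x_j<y$. Therefore
$$\sum_{|B|\le2}|B|\pi_B^{1/2}\le4\sum_{i\ne j}1(|x_i-x_j|>g)\,e^{-c|x_i-x_j|/4}.$$
For $k\ge2$ this yields
$$Ee_n(g,k)\le Cn\lambda_n\big(e^{-cg/4}+g^2\lambda_n\big). \tag{5.5}$$
This bound does not require $n\lambda_n\to\infty$, and it proves the first assertion.

The count of triples also shows that $\sum_{|B|\le k}\mathcal I_B$ differs by $o(r_n^2)$ in $L_1$ from the U-statistic
$$\sum_{i<j}1(|x_i-x_j|\le g)\,\iota(x_i-x_j)(z_i-z_j)^{\otimes2}.$$
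Its entries have variance $O(n\lambda_n+n\lambda_n^2)=o(r_n^4)$. By $L_1$ continuity of translations, its mean divided by $r_n^2$ tends to
$$\frac12\int\!\!\int_{-g}^g\iota(x)\operatorname{diag}[x^2,\,2\Sigma(u)]\,dx\ q^2(u)\,du.$$
This converges to $I_0$ as $g\to\infty$. $\Box$

We now complete the proof of Proposition 2.1. Fix $g$ and $k$. There are $O_P(r_n^2)$ blocks with $2\le|B|\le k$, and they are independent given the covariates. After translation, their locations lie in a fixed compact set, and the local parameter moves them by $O(1/r_n)$.

The probabilities of the orderings are positive and continuously differentiable on this set. Hence the likelihood ratio of block $B$ is $1+W_B$, where, uniformly in $B$ and in the ordering,
$$W_B=r_n^{-1}\theta^T\sum_{i\in B}z_iE[\psi(\varepsilon_i)\mid\mathcal R_B]+o(r_n^{-1}).$$
Both $W_B$ and its leading term are $O(r_n^{-1})$ and have conditional mean zero. The remainders thus sum to $o_P(1)$. By Chebyshev's inequality and Lemma 5.4, $\sum_BW_B^2\to\theta^TI_{g,k}\theta$ in probability.

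Expanding the logarithm, we find that the log-likelihood ratio of the block experiment is
$$\theta^T\Delta_n^{g,k}-\tfrac12\theta^TI_{g,k}\theta+o_P(1), \tag{5.6}$$
where $\Delta_n^{g,k}$ is its normalized score. Lindeberg's theorem gives $\Delta_n^{g,k}\Rightarrow\mathcal N(0,I_{g,k})$.

Apply Lemma 5.3 at $\alpha=0$ in each coordinate direction. Together with Lemma 5.4, it gives
$$\lim_g\lim_k\limsup_nE|\Delta_n-\Delta_n^{g,k}|^2=0.$$
Therefore $\Delta_n\Rightarrow\mathcal N(0,I_\lambda)$ and $E\Delta_n\Delta_n^T\to I_\lambda$.

Finally, apply Lemma 5.1(ii) conditionally on the covariates. Take for $p_\alpha$ the rank likelihood at $\beta_n(\alpha\theta)$, and for $m_\alpha$ the likelihood of the block experiment, which is log-concave in $\alpha$. By Lemma 5.3, for $\delta>0$,
$$P\Big(\big|\sqrt{k_1/k_0}-1\big|>\delta\Big)\le P(m_1<\eta m_0)+\frac{C\,Ee_n(g,k)}{\eta\delta^2r_n^2}.$$
The matrices $I_{g,k}$ are bounded. By (5.6), the limit of the first term is therefore small for small $\eta$, uniformly in $g$ and $k$. For fixed $\eta$, the second term vanishes in the iterated limit of Lemma 5.4. In that limit the rank log-likelihood ratio differs from (5.6) by a term tending to zero in probability, and (2.6) follows. $\Box$
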